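\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\M}{\mathbb M}
\newcommand{\bp}{\bm p}\newcommand{\bt}{\bm t}\newcommand{\m}{\bm m}
\newcommand{\E}{\bm E}\newcommand{\tE}{\widetilde{\bm E}}\newcommand{\tm}{\widetilde{\bm m}}
\newcommand{\uy}{\underline y}\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}\newcommand{\Lc}{\mathcal L}\newcommand{\Hc}{\mathcal H}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\curl}{curl}\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{The complete asymptotic expansion of the electromagnetic field\\ scattered by a thin metallic nanowire}
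\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The far field of a bent and twisted nanowire of thickness $\rho$ is known to equal a line integral of order $\rho^2$, up to an error $o(\rho^2)$. We show that for smooth spine curves and twists this is the first term of a complete expansion in the monomials $\rho^{2+j}\log^l\rho$, $0\le 2l\le j$. The cross-section is arbitrary, and the ends of the wire are included. For spine curves of class $C^3$ we compute the terms of order $\rho^3$ and $\rho^4\log\rho$ explicitly, with remainder $O(\rho^4)$. They involve curvature, twist, and a polarization tensor for the ends. Neither term vanishes for any wire, so the relative error of the known formula is exactly of order $\rho$. The bound $2l\le j$ is attained for every $l$.
\end{abstract}

{\small\noindent Mathematics subject classifications (MSC2010): 35C20, (78A45, 78M35)}

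\section{Introduction}
A sufficiently thin penetrable wire scatters like a line of electric dipoles. This approximation replaces a three-dimensional transmission problem by a line integral. It has been used to reconstruct wires from far field data \cite{CGK} and to design wires with large electromagnetic chirality \cite{AGK,FGKR}. Since it is applied at a positive thickness $\rho$, one would like to know how large its error is and how to correct it.

The leading term goes back to the low volume formula of Capdeboscq and Vogelius \cite{CV} and its versions for Maxwell's equations \cite{AC,Gri}. Its polarization tensor was identified for straight cylinders in \cite{BCGF} and for bent and twisted dielectric tubes in \cite{CGK}. Fernandez-Corbaton, Griesmaier, Kn\"oller and Rockstuhl extended the formula to metals \cite[Thm.~2.3]{FGKR}. The last two papers are the closest to ours, and both give the remainder $o(\rho^2)$.

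Higher order expansions are known for related scalar problems. They cover the electrostatics of straight slender bodies with tapered ends \cite{HK,BG,Sel}, and Dirichlet problems outside slender cylinders or thin closed tubes \cite{Fed,MNP}. Curved nanorods are studied for the quasi-static Helmholtz equation in \cite{DLZ}. The ends of truncated slender conductors are analyzed by matched asymptotics in \cite{PS}. We know of no higher order expansion for penetrable curved wires with ends.

In this work we replace the remainder in \cite[Thm.~2.3]{FGKR} by an expansion to all orders (Theorem~\ref{thm:all}). Without any smoothness beyond that assumed in \cite{FGKR}, we obtain three explicit terms and the remainder $O(\rho^4)$ (Theorem~\ref{thm:three}). We also show that the two new terms, and the highest power of the logarithm at each even order, are present for every wire (Theorem~\ref{thm:sharp}). The cross-section only has to be measurable. The permittivity is fixed, and our constants depend on it.

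The main difficulty comes from the ends. Their boundary layers decay only algebraically, so they interact with the whole wire and generate logarithms. We treat the volume integral equation as an operator-valued equation along the spine, and we construct a graded class of two-scale functions in which it can be solved order by order. Four classical ideas enter: the relation between the static volume operator and the Helmholtz projection \cite{FP}, singular asymptotics of integrals \cite{BS}, conjugation with weights \cite{CT}, and the stationary expression for scattering amplitudes \cite{LS}.

Section~\ref{sec:results} contains the setting and the results. In Section~\ref{sec:operator} we rewrite the integral equation along the spine. The three theorems are proved in Sections~\ref{sec:all}, \ref{sec:three} and~\ref{sec:sharp}. Two lemmas on expansions of integrals are proved in the appendix.

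\section{Scattering at thin nanowires}\label{sec:results}
Let $\bp:[0,L]\to\R^3$ be an injective arc-length parametrization of the \emph{spine curve} $\Gamma$. A dot denotes $d/ds$. Let
\[
V=[\bt|\bm n|\bm b]\in C^2([0,L],\mathrm{SO}(3)),\qquad \bt=\dot\bp ,
\]
be the frame that carries the cross-section. This is the regularity assumed in \cite{FGKR}. The \emph{curvature vector} is $\kappa=(\dot\bt\cdot\bm n,\dot\bt\cdot\bm b)$ and the \emph{twist rate} is $\beta=\dot{\bm n}\cdot\bm b$. We split vectors as $\xi=(\xi_\parallel,\xi_\perp)\in\C\times\C^2$. For $y\in\R^2$ we put $\uy=(0,y)$ and $Jy=(-y_2,y_1)$. The matrix $\Omega=V^\top\dot V$ then satisfies
\[
\Omega e_1=(0,\kappa),\qquad \Omega\uy=(-\kappa\cdot y,\ \beta Jy).
\]
The \emph{rescaled cross-section} $B$ is a measurable subset of the open unit disk with $|B|>0$. For small $\rho$ the wire is
\[
D_\rho=X_\rho((0,L)\times B),\qquad X_\rho(s,y)=\bp(s)+\rho V(s)\uy .
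\]
It is nonmagnetic and has relative permittivity $\varepsilon_r\in\C\setminus(-\infty,0]$, with $q:=\varepsilon_r-1\ne0$. This includes lossy metals as well as dielectrics.

Given an incident field $\E$ with wave number $k>0$, the total field solves $\curl\curl\E_\rho=k^2(1+q1_{D_\rho})\E_\rho$, and $\E_\rho-\E$ is radiating. Let $\Phi_k(x)=e^{\ii k|x|}/(4\pi|x|)$ and $G_k=-(k^2I+\nabla\nabla^\top)\Phi_k$, in the sense of distributions. For compactly supported $f$, the radiating solution of $\curl\curl U-k^2U=k^2f$ is $U=-G_k*f$. The scattering problem is therefore equivalent to
\begin{equation}\label{eq:LS}
\E_\rho+q\,G_k*(1_{D_\rho}\E_\rho)=\E\qquad\text{in }D_\rho .
\end{equation}
The operator $\Pi=G_0*$ is the orthogonal projection of $L^2(\R^3,\C^3)$ onto gradients. The segment $1+q[0,1]$ misses $0$, so it lies in an open half plane whose boundary contains $0$. By the spectral theorem, every self-adjoint operator $0\le T\le I$ satisfies
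\begin{equation}\label{eq:spec}
\|(I+qT)^{-1}\|\le C_q,\qquad \bigl((I+qT)^{-1}h,h\bigr)\ne0\quad\text{for }h\neq0 .
\end{equation}

\begin{lemma}\label{lem:stable}
For small $\rho$, equation \eqref{eq:LS} is uniquely solvable in $L^2(D_\rho,\C^3)$, and the solution operator is bounded uniformly in $\rho$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:spec} to $1_{D_\rho}\Pi1_{D_\rho}$. The remaining kernel $G_k-G_0$ is locally $O(|x|^{-1})$, so its operator norm on $L^2(D_\rho)$ tends to zero.
\end{proof}

Fix a ball $B_R(0)\supset\Gamma$. Let $\mathcal E$ be the Hilbert space of solutions of $\curl\curl\E=k^2\E$ in $L^2(B_R(0),\C^3)$. Its norm controls all derivatives near $\Gamma$. We study the bilinear form
\[
Q_\rho(\E,\tE)=\rho^{-2}\int_{D_\rho}\E_\rho\cdot\tE\,dx,\qquad \E,\tE\in\mathcal E .
\]
It determines the far field pattern. With the normalization of \cite{FGKR},
\begin{equation}\label{eq:far}
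\bm A\cdot\E^\infty_\rho(\widehat x)=q(k\rho)^2\,Q_\rho\bigl(\E,\bm Ae^{-\ii k\widehat x\cdot(\cdot)}\bigr),\qquad \widehat x\in S^2,\quad \bm A\cdot\widehat x=0 .
\end{equation}
Likewise $\tE=G_k(\cdot-z)\bm A$ gives the scattered field at $|z|>R$. All expansions of $Q_\rho$ below hold in the norm of bounded bilinear forms on $\mathcal E$. They are thus uniform in $\widehat x$ and on bounded sets of incident fields.

\begin{theorem}\label{thm:all}
Let $V\in C^\infty$. There are bounded bilinear forms $Q_{j,l}$ on $\mathcal E$ such that, for every $n\ge1$,
\[
Q_\rho=\sum_{j=0}^{n-1}\ \sum_{l=0}^{\lfloor j/2\rfloor}\rho^j\log^l\!\rho\ Q_{j,l}+O\bigl(\rho^n|\log\rho|^{\lfloor n/2\rfloor}\bigr)\qquad\text{as }\rho\to0 .
\]
\end{theorem}

The first coefficients are built from three objects.

\emph{The cross-section problem.} For $\xi\in\C^3$ let $w_\xi\in H^1_{\rm loc}(\R^2)$ be the decaying solution of
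\[
\dv\bigl((1+q1_B)\nabla w_\xi\bigr)=-q\dv(1_B\xi_\perp).
\]
Set
\[
u_\xi=\xi+(0,\nabla w_\xi)\ \text{ on }B,\qquad \mathsf M\xi=\int_Bu_\xi\,dy,\qquad \M=V\mathsf MV^\top .
\]
Thus $\M$ is $|B|$ times the polarization tensor $\M^\varepsilon$ of \cite{FGKR}.

\emph{The end problem.} Let $Z=(0,\infty)\times B$ and $\Pi_+=1_Z\Pi1_Z$. The uniform field $\xi$ induces in $Z$ the electrostatic field $u_\xi+g_\xi$, where
\begin{equation}\label{eq:end}
(I+q\Pi_+)(u_\xi+g_\xi)=\xi,\qquad g_\xi\in L^2(Z,\C^3).
\end{equation}
We show in Section~\ref{sec:all} that $g_\xi$ exists and is integrable. The \emph{end polarization tensor} $\mathsf N$ is the symmetric part of the matrix $\xi\mapsto\int_Zg_\xi\,dx$. It depends only on $B$ and $\varepsilon_r$. We put $\Sigma=\diag(-1,1,1)$.

\emph{A differential operator along $\Gamma$.} With $\mathsf P=I-3\bt\bt^\top$, let
\begin{gather*}
4\pi\Lc\m=\frac{d}{ds}(\mathsf P\dot\m)+\Bigl(\frac{|\kappa|^2}4(I-5\bt\bt^\top)-\ddot\bt\bt^\top-\bt\ddot\bt^\top-\frac32\dot\bt\dot\bt^\top-k^2(I+\bt\bt^\top)\Bigr)\m,\\
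\ell(\m,\tm)=\frac12\int_0^L\bigl(\tm\cdot\Lc\m+\m\cdot\Lc\tm\bigr)\,ds .
\end{gather*}

For a field $\E$ we abbreviate
\[
\xi(s)=V(s)^\top\E(\bp(s)),\qquad w=w_{\xi(s)},\qquad u=u_{\xi(s)},\qquad \m=\M\E(\bp).
\]
A tilde marks the same quantities for $\tE$.

\begin{theorem}\label{thm:three}
Let $V\in C^2$. Then
\[
Q_\rho=Q_{0,0}+\rho\,Q_{1,0}+\rho^2\log\rho\ Q_{2,1}+O(\rho^2),
\]
where $Q_{0,0}(\E,\tE)=\int_0^L\tE(\bp)\cdot\m\,ds$, $\ Q_{2,1}(\E,\tE)=q\,\ell(\m,\tm)$, and
\begin{align*}
Q_{1,0}(\E,\tE)={}&\tilde\xi(0)\cdot\mathsf N\xi(0)+\tilde\xi(L)\cdot\Sigma\mathsf N\Sigma\,\xi(L)+\int_0^L\bigl(b(\E,\tE)+b(\tE,\E)\bigr)ds\\
&-\int_0^L\Bigl(\int_B(\kappa\cdot y)\,u\cdot\tilde u\,dy+\frac1q\int_{\R^2}(\kappa\cdot y)\nabla w\cdot\nabla\tilde w\,dy\Bigr)ds,\\
b(\E,\tE)={}&\int_B\Bigl(\tilde u\cdot V^\top D\E(\bp)V\uy-\beta\,\tilde\xi_\parallel\,Jy\cdot\nabla w+\frac12\bigl(\tilde\xi_\parallel\dot w-\dot{\tilde\xi}_\parallel w\bigr)\Bigr)dy .
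\end{align*}
\end{theorem}

Inserting $Q_{0,0}$ into \eqref{eq:far} gives the formula of \cite[Thm.~2.3]{FGKR}.

\begin{theorem}\label{thm:sharp}
For every $\Gamma$, $V$, $B$, $\varepsilon_r$ and $k$ as above, each of $Q_{0,0}$, $Q_{1,0}$ and $Q_{2,1}$ is nonzero on some pair of plane waves. If $V\in C^\infty$, the same holds for $Q_{2l,l}$ for every $l\ge0$.
\end{theorem}

\begin{remark}[Elliptical cross-sections]
If $B=-B$, then $w$ is odd and $u$ is even in $y$, so all line integrals in $Q_{1,0}$ vanish. For the elliptical wires optimized in \cite{FGKR}, the term of order $\rho^3$ in the far field therefore comes from two point dipoles at the ends.\hfill$\lozenge$
\end{remark}

\begin{remark}[Electromagnetic chirality]
Let $\mathcal F_\rho$ be the far field operator and $\mathcal T_\rho$ its leading term. By \eqref{eq:far} and Theorems~\ref{thm:three} and~\ref{thm:sharp},
\[
\|\mathcal F_\rho-\mathcal T_\rho\|_{\rm HS}\big/\|\mathcal F_\rho\|_{\rm HS}=c\rho+O(\rho^2|\log\rho|)\qquad\text{with }c>0 .
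\]
The chirality measures in \cite{FGKR} are positively homogeneous. They are also Lipschitz in the Hilbert--Schmidt norm, because the sequence of singular values is Lipschitz as a map into $\ell^2$. Their normalized values are thus computed with error $O(\rho)$ from $\mathcal T_\rho$, and with error $O(\rho^2)$ from Theorem~\ref{thm:three}.\hfill$\lozenge$
\end{remark}

\section{The integral equation along the spine curve}\label{sec:operator}
Let $H=L^2(B,\C^3)$ and $\Hc=L^2(0,L;H)$. The bracket $\la\cdot,\cdot\ra$ is the \emph{bilinear} $L^2$ pairing. Put $F_\rho=I+\rho(\Omega\uy)e_1^\top$. Then $dx=\rho^2\det F_\rho\,ds\,dy$ and $\det F_\rho=1-\rho\kappa\cdot y$. Define $u_\rho\in\Hc$ by $\E_\rho\circ X_\rho=VF_\rho u_\rho/\det F_\rho$. Multiplying \eqref{eq:LS} by $(VF_\rho)^\top$ gives
\begin{equation}\label{eq:S}
S_\rho u_\rho=a_\rho,\qquad S_\rho=C_\rho+qA_\rho,\qquad Q_\rho(\E,\tE)=\la u_\rho,\tilde a_\rho\ra .
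\end{equation}
Here $a_\rho=(VF_\rho)^\top\E\circ X_\rho$ and $C_\rho=F_\rho^\top F_\rho/\det F_\rho$, and $A_\rho$ has the distribution kernel
\[
\rho^2(VF_\rho)^\top(s,y)\ G_k\bigl(X_\rho(s,y)-X_\rho(s',y')\bigr)\ (VF_\rho)(s',y').
\]
The operator $S_\rho$ is symmetric for $\la\cdot,\cdot\ra$, and $\|S_\rho^{-1}\|\le C$ by Lemma~\ref{lem:stable}.

\subsection{Near and far interactions}
Extend $V$ and $\bp$ slightly beyond $[0,L]$. Let $\chi_1=\frac121_{(-1,1)}$, $\chi_2=1_{(-2,2)}$ and $\chi=\chi_1*\chi_2$. Then $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-3,3]$. We split $A_\rho=A^{\rm near}_\rho+A^{\rm far}_\rho$, where
\begin{equation}\label{eq:near}
A_\rho^{\rm near}=\int_\R\chi_1\Bigl(\frac{\cdot-s_0}\rho\Bigr)A_\rho\,\chi_2\Bigl(\frac{\cdot-s_0}\rho\Bigr)\frac{ds_0}\rho .
\end{equation}
If $A_\rho$ is changed in each window by an operator of norm at most $\delta$, then this integral changes by $O(\delta)$, by the Cauchy--Schwarz inequality.

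With $t=s-s'$, the far part has the operator-valued kernel
\begin{equation}\label{eq:farker}
(1-\chi(t/\rho))\,\rho^2|t|^{-3}\,\Xi(s,s',\rho/|t|).
\end{equation}
Here $\Xi(s,s',\eta)$ is the integral operator on $H$ with kernel
\[
(VF_{\eta|t|})^\top(s,y)\ G_{k|t|}\Bigl(\frac{\bp(s)-\bp(s')}{|t|}+\eta\bigl(V(s)\uy-V(s')\uy'\bigr)\Bigr)\ (VF_{\eta|t|})(s',y').
\]
Tubular coordinates are bi-Lipschitz. Hence the argument of $G_{k|t|}$ stays away from $0$ when $0\le\eta\le1$ and $\eta|t|$ is small. This parameter set is preserved when $\eta$ or $|t|$ decreases, so Taylor's formula applies in both variables. For each sign of $t$, $\Xi$ is smooth up to $t=0$ and $\eta=0$ if $V$ is smooth.

For the near part let $A_{s_0,\rho}$ be the compression of $A_\rho$, for the extended wire, to $|s-s_0|<2\rho$. We write it in the variable $x=(\tau,y)$ with $\tau=(s-s_0)/\rho$.

\begin{lemma}\label{lem:window}
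In the operator norm on $L^2(-2,2;H)$, uniformly in $s_0$,
\[
A_{s_0,\rho}=\Pi+\rho\Pi^1_{s_0}+O(\rho^2).
\]
The operator $\Pi^1_{s_0}$ has the distribution kernel $\nabla_x\nabla_{x'}^\top\Phi^1$, where
\[
\Phi^1(x,x')=\frac{\frac12(\tau-\tau')^2\,\kappa(s_0)\cdot(y+y')-\beta(s_0)(\tau-\tau')\,y\cdot Jy'}{4\pi|x-x'|^3}.
\]
If $V\in C^\infty$, then $A_{s_0,\rho}$ has a uniform Taylor expansion in $\rho$ to every order. Each coefficient is a polynomial in the entries of $\Omega(s_0),\dot\Omega(s_0),\dots$ with fixed bounded operators as coefficients.
\end{lemma}

\begin{proof}
Let $\Psi(x)=\rho^{-1}V(s_0)^\top\bigl(X_\rho(s_0+\rho\tau,y)-\bp(s_0)\bigr)$. Then $D\Psi=V(s_0)^\top(VF_\rho)(s_0+\rho\tau,y)$. In $C^1$ on bounded sets,
\[
\Psi=\mathrm{id}+\rho\psi+O(\rho^2),\qquad \psi(x)=\tau\Omega(s_0)\uy+\tfrac12\tau^2\Omega(s_0)e_1 .
\]
For smooth $V$ this expansion continues, with coefficients that are polynomials in $x$ and the derivatives of $\Omega$. By scaling and rotation invariance, $A_{s_0,\rho}$ has the kernel
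\begin{equation}\label{eq:winker}
D\Psi(x)^\top G_{k\rho}(\Psi(x)-\Psi(x'))\,D\Psi(x').
\end{equation}

The difference $G_{k\rho}(z)-G_0(z)$ is $\rho^2|z|^{-1}$ times a smooth function of $(\rho|z|,z/|z|)$. Moreover $\Psi(x)-\Psi(x')$ is a mean value of $D\Psi$ applied to $x-x'$. Thus this part of \eqref{eq:winker} is $O(\rho^2/|x-x'|)$. For smooth $V$ all its $\rho$-derivatives are $O(1/|x-x'|)$, so it has an expansion of the required form.

For the part with $G_0$, multiply $\Psi-\mathrm{id}$ by a fixed cutoff that equals $1$ on a ball containing the window. This gives a diffeomorphism of $\R^3$. Put $\mathsf a=\det D\Psi\,(D\Psi^\top D\Psi)^{-1}$. After a change of variables in the weak Poisson equation, our operator maps $v$ to the gradient $\nabla\varphi\in L^2$ with $\dv(\mathsf a\nabla\varphi)=\dv v$. It therefore equals
\[
\sum_{n\ge0}\Pi\bigl((I-\mathsf a)\Pi\bigr)^n ,
\]
and it inherits the expansion of $\mathsf a$ in $L^\infty$. On test fields supported in the ball, its bilinear form is
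\[
\iint\Phi_0(\Psi(x)-\Psi(x'))\dv v(x')\dv\tilde v(x)\,dx'dx .
\]
The $\rho$-derivative of the scalar kernel at $0$ is $-(x-x')\cdot(\psi(x)-\psi(x'))/(4\pi|x-x'|^3)=\Phi^1$.
\end{proof}

\subsection{Operators on the straight cylinder}
From now on $\Pi$ also denotes its compression to $\R\times B$. For $\tau\neq0$ its convolution kernel is the operator $K_0(\tau)$ on $H$ with kernel $G_0(\tau,y-y')$. Schur's test and the symmetries of $G_0$ give
\begin{equation}\label{eq:K0}
\|K_0(\tau)\|\le\frac{C}{|\tau|(1+\tau^2)},\qquad K_0(-\tau)=K_0(\tau)^\top=\Sigma K_0(\tau)\Sigma .
\end{equation}
Put $K_{\rm o}=\int\tau K_0\,d\tau$ and $K_{\rm e}=\int|\tau|K_0\,d\tau$. If a translation invariant operator $\K$ has a kernel that is integrable at infinity, we write $\K^\circ$ for its action on $\tau$-independent fields. This applies to $\Pi$, and also to $\Pi^1_{s_0}$, whose kernel is $O(\tau^{-2})$. For $h\in H$ let
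\[
\phi_h(y)=\frac1{2\pi}\int_B\frac{(y-y')\cdot h_\perp(y')}{|y-y'|^2}\,dy' .
\]

\begin{lemma}\label{lem:moments}
For $h,\tilde h\in H$ we have $\Pi^\circ h=(0,\nabla\phi_h)$ and
\[
\la(\Pi^1_{s_0})^\circ h,\tilde h\ra=\int_{\R^2}(\kappa(s_0)\cdot y)\nabla\phi_h\cdot\nabla\phi_{\tilde h}\,dy,\qquad
\la K_{\rm o}h,\tilde h\ra=\int_B(h_\parallel\phi_{\tilde h}-\tilde h_\parallel\phi_h)\,dy .
\]
\end{lemma}
\begin{proof}
All operators are compressions of those for the unit disk, and both sides are continuous in $L^2$. So we may take $h,\tilde h$ smooth and compactly supported in the disk. In the first two formulas, entries containing a $\tau$-derivative integrate to zero. As $\Lambda\to\infty$, the integrals of $\Phi_0(x-x')$ and $\Phi^1$ over $|\tau-\tau'|<\Lambda$ are
\[
\frac1{2\pi}\log\frac{2\Lambda}{|y-y'|}+o(1)\qquad\text{and}\qquad\frac{\kappa\cdot(y+y')}{4\pi}\Bigl(\log\frac{2\Lambda}{|y-y'|}-1\Bigr)+o(1).
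\]
We pair them with $\dv h_\perp=\Delta\phi_h$ and $\dv\tilde h_\perp=\Delta\phi_{\tilde h}$. Both have mean zero, so only the terms with $\log|y-y'|$ remain. This gives the first formula. For the second it gives $-\frac12\int(\kappa\cdot y)(\phi_h\Delta\phi_{\tilde h}+\phi_{\tilde h}\Delta\phi_h)$. Integrate by parts, using $\phi_h=O(|y|^{-1})$ and $\nabla\phi_h=O(|y|^{-2})$.

By parity only the mixed entries contribute to $K_{\rm o}$. They equal $-\int\tau\,\partial_\tau\nabla_y\Phi_0(\tau,y)\,d\tau=-y/(2\pi|y|^2)$, which gives the third formula.
\end{proof}

In particular $0\le\Pi^\circ\le I$, and the cross-section problem reads
\begin{equation}\label{eq:cell}
(I+q\Pi^\circ)u_\xi=\xi,\qquad w_\xi=-q\phi_{u_\xi}.
\end{equation}
By \eqref{eq:spec} it is uniquely solvable, and the symmetric matrix $\mathsf M$ is invertible.

For $i\ge0$ let $\mathfrak K_i$ be the class of operators $\K=\mathcal N+K*$ with the following two properties.
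\begin{itemize}
\item $\mathcal N$ is bounded on $L^2(\R;H)$, commutes with translations, and enlarges supports by at most $3$.
\item $K$ is a locally bounded operator-valued function with $K(\tau)\sim\sum_{\gamma\le i-3}K_\gamma^\pm|\tau|^\gamma$ as $\tau\to\pm\infty$, where $\gamma\in\mathbb Z$.
\end{itemize}
For example $\Pi\in\mathfrak K_0$. We write $\K^{(\rho)}$ for $\K$ acting in the variable $\sigma=s/\rho$ and compressed to $0<s<L$.

\begin{lemma}\label{lem:expand}
Let $V\in C^\infty$. For every $n$ there is $n'$ such that, for scalar $f\in C^{n'}[0,L]$,
\[
S_\rho f=f\,(I+q\Pi^{(\rho)})+\sum_{i\ge1}\sum_\nu\rho^if_{i\nu}\K_{i\nu}^{(\rho)}+\sum_{i\ge2}\rho^i\mathcal R_i+O(\rho^n)
\]
in the operator norm on $\Hc$. The sums are finite, $\K_{i\nu}\in\mathfrak K_i$, and the functions $f_{i\nu}\in C^n$ are supported in $\operatorname{supp}f$. Each $\mathcal R_i$ has a $C^n$ kernel on $[0,L]^2$, whose values map $H$ into a fixed finite-dimensional subspace.
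\end{lemma}
\begin{proof}
The Taylor coefficients of $C_\rho$ are polynomials in $y$ with smooth coefficients, so they have the required form. In \eqref{eq:near} insert Lemma~\ref{lem:window}. Then expand $f(s')$ and the scalar functions of $s_0$ about the output point $s$, using $s_0=s-\rho\tau$ and $s'=s+\rho(\tau'-\tau)$. Each term is a function of $s$ times an average of the translates of one fixed window operator. Such an average is of type $\mathcal N$.

In \eqref{eq:farker} expand $\Xi(s,s',\eta)f(s')$ in $s'$ about $s$, for each sign of $t$, with remainder $|t|^{2n+4}r_\pm(s,s',\eta)$. By rotation invariance of $G_k$, the coefficient of $|t|^i$ is a finite sum of products $f_{i\nu}(s)\Xi^\pm_{i\nu}(\eta)$. Here $\Xi_{i\nu}^\pm$ is smooth on $[0,1]$, and $f_{i\nu}$ is a derivative of $f$ times a polynomial in derivatives of $\Omega$. In the variable $\sigma$ such a product gives $\rho^if_{i\nu}$ times convolution with
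\[
(1-\chi(\tau))\,|\tau|^{i-3}\,\Xi^\pm_{i\nu}(1/|\tau|),\qquad\pm\tau>0,
\]
which belongs to $\mathfrak K_i$. The near and far terms with $i=0$ add up to $f\Pi^{(\rho)}$.

Finally expand $r_\pm$ in $\eta$. Up to $O(\rho^{n+2})$ we obtain the kernels
\[
(1-\chi(t/\rho))\,\rho^{2+l}|t|^{2n+1-l}r_{l,\pm}(s,s'),\qquad 0\le l<n .
\]
Dropping the factor $1-\chi$ costs $O(\rho^{2n+3})$. The resulting kernels are $C^n$ across $t=0$. They are polynomials of degree at most $l$ in $(y,y')$, because $\Xi$ depends on $\eta$, $y$ and $y'$ only through $\eta y$ and $\eta y'$.
\end{proof}

\section{The expansion to all orders}\label{sec:all}
For integers $\alpha$ and $c\ge0$ let $\mu_{\alpha c}(\sigma)=1_{\sigma>1}\,\sigma^\alpha\log^c\sigma$. We call $\alpha$ the \emph{exponent} of this monomial. Its \emph{weight} is
\[
\alpha+2c\quad\text{if }\alpha\ge0,\qquad\qquad \alpha+2c+2\quad\text{if }\alpha<0 .
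\]
Differentiation lowers the weight by at least one, also when $\alpha=0$. Multiplication by $\log\sigma$ raises it by two.

A function $g\in L^2_{\rm loc}([0,\infty);H)$ has the \emph{expansion} $\sum g_{\alpha c}\mu_{\alpha c}$ if, for every $n$, only finitely many terms have $\alpha\ge-n$ and
\[
\Bigl\|g-\sum_{\alpha\ge-n}g_{\alpha c}\mu_{\alpha c}\Bigr\|_{L^2(\sigma,\sigma+1;H)}=O(\sigma^{-n-1/2})\qquad\text{as }\sigma\to\infty .
\]
For $j\ge0$, the \emph{profile space} $\G_j$ consists of the functions having an expansion with exponents $\le0$ and weights $\le j$. The weight is what controls the powers of $\log\rho$.

\begin{lemma}\label{lem:half}
The operator $I+q\Pi_+$ is bijective on $\G_j$.
\end{lemma}
\begin{proof}
It maps $\G_j$ into itself by Lemma~\ref{lem:conv}(b). Let $Y_n=(1+\sigma)^{-n}L^2(0,\infty;H)$. Let $\G_j^n$ be the direct sum of $Y_n$ and the spaces $\mu_{\alpha c}H$ with $-n\le\alpha\le0$ and weight $\le j$. These spaces decrease with $n$, and their intersection is $\G_j$.

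Write $\Pi_+=\Pi^\flat+\Pi^\sharp$, where $\Pi^\sharp$ has the kernel $K_0(\sigma-\sigma')1_{\{\sigma>\Lambda,\ \sigma'<\sigma/2\}}$. By \eqref{eq:K0}, $\|\Pi^\sharp\|\le C\Lambda^{-2}$. Using \eqref{eq:spec}, fix $\Lambda>6$ so large that $I+q\Pi^\flat$ is invertible on $Y_0$.

\emph{Step 1: $I+q\Pi^\flat$ is bijective on $\G_j^n$.} Let $\omega(\sigma)=(\Lambda'+\sigma)^n$ with $\Lambda'\ge\Lambda$. On the support of the kernel of $\Pi^\flat$ we have $\Lambda'+\sigma\le2(\Lambda'+\sigma')$. Therefore
\[
|\omega(\sigma)/\omega(\sigma')-1|\le C_n|\sigma-\sigma'|/\Lambda'
\]
there. By \eqref{eq:K0}, $\omega\Pi^\flat\omega^{-1}-\Pi^\flat$ has norm $O(1/\Lambda')$ on $Y_0$. Taking $\Lambda'$ large shows that $I+q\Pi^\flat$ is bijective on $Y_n$. By Lemma~\ref{lem:conv}(c), it is triangular on $\G^n_j$ with respect to the exponents. Its other diagonal entries equal $I+q\Pi^\circ$ and are invertible.

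\emph{Step 2: $\Pi^\sharp\G_j^n\subset\G_j^{n+1}$.} Lemma~\ref{lem:conv}(c) covers the monomials. For $g\in Y_0$ we have $\Pi^\sharp g=O(\sigma^{-5/2})$, which lies in $Y_1$. For $g\in Y_n$ with $n\ge1$, the function $(1+\sigma)^{n-1}g$ is integrable. For $\sigma'<\sigma/2$, Taylor's formula gives
\[
K_0(\sigma-\sigma')=\sum_{b=3}^{n+1}\sigma^{-b}P_b(\sigma')+O\bigl(\sigma^{-n-2}(1+\sigma')^{n-1}\bigr),
\]
with operator-valued polynomials $P_b$ of degree at most $b-3$. Hence
\[
\Pi^\sharp g(\sigma)=\sum_{b=3}^{n+1}\sigma^{-b}\int_0^\infty P_bg\,d\sigma'+O(\sigma^{-n-2})\qquad(\sigma>\Lambda),
\]
so $\Pi^\sharp g\in\G_0^{n+1}$.

\emph{Step 3.} By Lemma~\ref{lem:conv}(c) and \eqref{eq:spec}, $I+q\Pi_+$ is triangular and bijective on $\G^0_j$. Given $h\in\G_j$, let $g\in\G_j^0$ solve $(I+q\Pi_+)g=h$. If $g\in\G^n_j$, then $(I+q\Pi^\flat)g=h-q\Pi^\sharp g\in\G_j^{n+1}$. Step 1 for $n$ and $n+1$ gives $g\in\G_j^{n+1}$. By induction $g\in\G_j$.
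\end{proof}

By \eqref{eq:cell}, the end problem \eqref{eq:end} is
\begin{equation}\label{eq:r}
(I+q\Pi_+)g_\xi=r_\xi,\qquad r_\xi(\sigma):=\xi-(I+q\Pi_+)u_\xi=q\int_\sigma^\infty K_0(\tau)u_\xi\,d\tau .
\end{equation}
Here $r_\xi\in\G_0\cap L^2$, so $g_\xi\in\G_0\cap L^2$. In $\G_0$ the exponent $-1$ does not occur, and the exponent $-2$ carries no logarithm. Consequently
\begin{equation}\label{eq:decay}
\|r_\xi\|_{L^2(\sigma,\sigma+1;H)}+\|g_\xi\|_{L^2(\sigma,\sigma+1;H)}\le C|\xi|(1+\sigma)^{-2},
\end{equation}
and $\mathsf N$ is well defined.

A \emph{left term of order $j$ and class $C^n$} is a function
\begin{equation}\label{eq:term}
T_\rho(s)=\rho^j\log^d\!\rho\ f(s)\,g(s/\rho),\qquad 0\le2d\le j,\quad g\in\G_{j-2d},
\end{equation}
where the scalar function $f\in C^n[0,L]$ vanishes near $L$. \emph{Right terms} are defined with $L-s$ in place of $s$. If $2d\le j$, and $v\in C^n([0,L];H)$ takes values in a finite-dimensional subspace, then $\rho^j\log^d\!\rho\ v$ is a finite sum of terms with constant profiles. This follows with a partition of unity.

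\begin{lemma}\label{lem:step}
Let $V\in C^\infty$. For every $n$ there is $n'\ge n$ with the following property. For each term $T_\rho$ of order $j$ and class $C^{n'}$ there is a term $T_\rho'$ of the same order and class such that $S_\rho T_\rho'-T_\rho$ is a finite sum of terms of order $>j$ and class $C^n$, up to $O(\rho^n)$ in $\Hc$.
\end{lemma}
\begin{proof}
Reflection preserves $\mathfrak K_i$ and conjugates $\Pi$ by $\Sigma$. So it suffices to treat \eqref{eq:term}. Define $T_\rho'$ by replacing $g$ with $g'=(I+q\Pi_+)^{-1}g\in\G_{j-2d}$. Apply Lemma~\ref{lem:expand} with $2n$ in place of $n$. Profiles grow at most logarithmically, so its remainder contributes $O(\rho^n)$. On $\operatorname{supp}f$ and for small $\rho$, each $\K\in\mathfrak K_i$ satisfies
\[
\bigl(\K^{(\rho)}g'(\cdot/\rho)\bigr)(s)=(\K g')(s/\rho)-\mathrm{f.p.}\!\int_{L/\rho}^\infty K(s/\rho-\sigma')g'(\sigma')\,d\sigma' ,
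\]
with finite parts as in the appendix. There are three kinds of contributions.

\emph{The functions $\K g'$.} For $i=0$ they reproduce $T_\rho$. For $i\ge1$, Lemma~\ref{lem:conv}(b) writes $\K g'$ as an element of $\G_{i+j-2d}$ plus finitely many functions $h\sigma^\alpha\log^c\sigma$ with $1\le\alpha\le i-2$ and $\alpha+2c\le i+j-2d$. The first part gives a term of order $i+j$. For the others we use
\[
\rho^{i+j}\sigma^\alpha\log^c\sigma=\rho^{i+j-\alpha}s^\alpha\log^c\sigma,\qquad h\log^c\sigma\in\G_{i+j-\alpha-2d}.
\]
These are terms of order at least $j+2$.

\emph{The tails.} By Lemma~\ref{lem:conv}(a) they give $C^n$ functions of $s$, with finite-dimensional range, times $\rho^{i+j-\alpha}\log^{d+c}\rho$. Here $\alpha\le i-2$ and $2(d+c)\le i+j-\alpha$. These are sums of terms of order at least $j+2$.

\emph{The operators $\mathcal R_i$.} Apply Lemma~\ref{lem:mom} in $s'$, with $\Lambda=1/\rho$ and $s$ as a parameter. We obtain expressions of the same form as for the tails, with $i\ge2$, $\alpha\le0$ and $2(d+c)\le j-\alpha$.
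\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We claim that for all $j$ and $n$ there is a finite sum $U_\rho$ of terms of class $C^n$ such that $a_\rho-S_\rho U_\rho$ is a finite sum of terms of order $\ge j$ and class $C^n$, up to $O(\rho^n)$. For $j=0$ take $U_\rho=0$ and expand $a_\rho$ by Taylor's formula. The claim for $(j+1,n)$ follows from the claim for $(j,n')$ and Lemma~\ref{lem:step}.

Take $j=n+1$. Since $\|S_\rho^{-1}\|\le C$, we get $u_\rho=U_\rho+O(\rho^n)$ in $\Hc$. For $v\in C^\infty([0,L];H)$, Lemma~\ref{lem:mom} expands the pairing of \eqref{eq:term} with $v$ in monomials $\rho^{j-\alpha}\log^{d+c}\rho$ with $2(d+c)\le j-\alpha$. As $n$ is arbitrary,
\begin{equation}\label{eq:weak}
\la u_\rho,v\ra\sim\sum_{2l\le j}\rho^j\log^l\!\rho\ \la u_{j,l},v\ra ,
\end{equation}
where the $u_{j,l}$ are distributions supported in $[0,L]$. Any finite part of \eqref{eq:weak} requires only finitely many derivatives of $v$. Inserting the Taylor expansion of $\tilde a_\rho$ into \eqref{eq:S} proves the theorem for each fixed pair $(\E,\tE)$.

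The coefficients are successive pointwise limits of bounded bilinear forms, so they are bounded by the Banach--Steinhaus theorem. The same theorem, applied to the rescaled remainders, gives the estimate in norm.
\end{proof}

\section{The first three coefficients}\label{sec:three}
In this section $V$ is only of class $C^2$. For $v\in C^2([0,L];H)$ put $\m_v=V\int_Bv\,dy$.

\begin{lemma}\label{lem:form}
For $v,\tilde v\in C^2([0,L];H)$,
\begin{align*}
\la A_\rho v,\tilde v\ra={}&\int_0^L\la\Pi^\circ v,\tilde v\ra ds+\rho\int_0^L\Bigl(\la(\Pi_s^1)^\circ v,\tilde v\ra+\tfrac12\la K_{\rm o}v,\dot{\tilde v}\ra-\tfrac12\la K_{\rm o}\dot v,\tilde v\ra\Bigr)ds\\
&-\frac\rho2\sum_{s\in\{0,L\}}\la K_{\rm e}v(s),\tilde v(s)\ra-\rho^2\log\rho\ \ell(\m_v,\m_{\tilde v})+O\bigl(\rho^2\|v\|_{C^2}\|\tilde v\|_{C^2}\bigr).
\end{align*}
\end{lemma}
\begin{proof}
Let $I_t=(|t|/2,L-|t|/2)$ and $s_\pm=s_0\pm t/2$. For a bounded operator $K$ on $H$, Taylor's formula gives
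\begin{multline}\label{eq:corr}
\int_{I_t}\la Kv(s_-),\tilde v(s_+)\ra ds_0=\int_0^L\la Kv,\tilde v\ra ds+\frac t2\int_0^L\bigl(\la Kv,\dot{\tilde v}\ra-\la K\dot v,\tilde v\ra\bigr)ds\\
-\frac{|t|}2\sum_{s\in\{0,L\}}\la Kv(s),\tilde v(s)\ra+O(t^2\|K\|).
\end{multline}

\emph{Near part.} Write $\Pi_\chi$ and $\Pi^1_{s,\chi}$ for the operators whose kernels are multiplied by $\chi(\tau-\tau')$. Since $\kappa,\beta\in C^1$, Lemma~\ref{lem:window} gives
\[
A^{\rm near}_\rho=\Pi_\chi^{(\rho)}+\rho(\Pi^1_{s,\chi})^{(\rho)}+O(\rho^2),
\]
where $\kappa$ and $\beta$ are evaluated at the output point $s$. The operator $\Pi_\chi$ is convolution with the distribution
\[
\varphi\mapsto\Pi_\chi^\circ\varphi(0)+\int\chi(\tau)K_0(\tau)(\varphi(\tau)-\varphi(0))\,d\tau .
\]
Indeed, the difference of the two distributions is supported at $0$, so its Fourier transform is a polynomial. This polynomial vanishes at $0$ and, by \eqref{eq:K0}, grows at most logarithmically. Hence it is zero.

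The correlation of $v$ and $\tilde v$, extended by zero, is Lipschitz, so the formula applies to it by mollification. We then use \eqref{eq:corr} with $K=K_0(\tau)$ and $t=\rho\tau$. Next, in the mean square over a window, $(\Pi^1_{s,\chi})^{(\rho)}v-(\Pi^1_{s,\chi})^\circ v$ is $O(1)$ within distance $O(\rho)$ of the ends and $O(\rho)$ elsewhere. Its pairing with $\tilde v$ is thus $O(\rho)$. Up to $O(\rho^2)$, the near part therefore gives the stated terms of orders $1$ and $\rho$, with all kernels multiplied by $\chi$.

\emph{Far part.} By \eqref{eq:farker} it equals
\[
\rho^2\int_{-L}^L\frac{1-\chi(t/\rho)}{|t|^3}\,\Theta(t,\rho/|t|)\,dt,\qquad
\Theta(t,\eta)=\int_{I_t}\la\Xi(s_+,s_-,\eta)v(s_-),\tilde v(s_+)\ra ds_0 .
\]
For each sign of $t$, $\Xi$ is a smooth function of $\eta$ and of $t$, $(\bp(s_+)-\bp(s_-))/t$, $V(s_\pm)$ and $t\Omega(s_\pm)$. These quantities have linear Taylor expansions in $t$ with error $O(t^2)$. Expanding $\Theta$ and $\partial_\eta\Theta$, we find
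\[
\Theta(t,\eta)=\Theta_0^\pm(\eta)+|t|\Theta_1^\pm(\eta)+t^2\Theta_2(t,\eta),\qquad|\Theta_2|+|\partial_\eta\Theta_2|\le C .
\]
For the first two terms, the $t$-integral can be extended to $\R$ at the cost $O(\rho^2)$. For fixed $\tau=t/\rho$, the kernel of $|\tau|^{-3}\Xi(s_+,s_-,1/|\tau|)$ is \eqref{eq:winker} at $x=(\tau/2,y)$, $x'=(-\tau/2,y')$. Its first two Taylor coefficients in $\rho$ are the kernels of $\Pi$ and $\Pi^1_{s_0}$. By \eqref{eq:corr} we obtain the stated terms of orders $1$ and $\rho$, now with the factor $1-\chi$.

Since $\int_\rho^L\rho t^{-2}dt\le1$, the remaining contribution is
\begin{equation}\label{eq:log}
\rho^2\int_\rho^L\bigl(\Theta_2(t,0)+\Theta_2(-t,0)\bigr)\frac{dt}t+O(\rho^2).
\end{equation}

\emph{The logarithm.} With $\m=\m_v$ and $\tm=\m_{\tilde v}$,
\[
\Theta(t,0)=|t|^3\int_{I_t}\tm(s_+)\cdot G_k(\bp(s_+)-\bp(s_-))\,\m(s_-)\,ds_0 .
\]
We have $\bp(s_+)-\bp(s_-)=t(\bt+t^2\ddot\bt/24+o(t^2))$ and $\bt\cdot\ddot\bt=-|\kappa|^2$. With $\widehat z=z/|z|$,
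\[
4\pi G_k(z)=|z|^{-3}(I-3\widehat z\widehat z^\top)-\tfrac12k^2|z|^{-1}(I+\widehat z\widehat z^\top)+O(1).
\]
Hence $4\pi|t|^3G_k(\bp(s_+)-\bp(s_-))=\mathsf P+t^2\mathsf P_2+o(t^2)$, where
\[
\mathsf P_2=\tfrac18|\kappa|^2(I-5\bt\bt^\top)-\tfrac18(\ddot\bt\bt^\top+\bt\ddot\bt^\top)-\tfrac12k^2(I+\bt\bt^\top).
\]
For $h\in C^2$ we also have $\int_{I_t}h=\int_0^Lh-\frac{|t|}2(h(0)+h(L))+\frac{t^2}8\int_0^L\ddot h+O(|t|^3)$. The coefficient of $t^2$ in $\Theta(t,0)+\Theta(-t,0)$ is therefore
\[
\frac1{2\pi}\int_0^L\Bigl(\frac18\frac{d^2}{ds^2}(\tm\cdot\mathsf P\m)+\frac18\bigl(\ddot\tm\cdot\mathsf P\m+\tm\cdot\mathsf P\ddot\m\bigr)-\frac14\dot\tm\cdot\mathsf P\dot\m+\tm\cdot\mathsf P_2\m\Bigr)ds=\ell(\m,\tm).
\]
The last equality is the product rule, with $\ddot{\mathsf P}=-3(\ddot\bt\bt^\top+\bt\ddot\bt^\top+2\dot\bt\dot\bt^\top)$.

The remainder after this coefficient is $O(|t|^3)$. This needs an argument only for the terms containing $\ddot\m$, $\ddot\tm$ or $\ddot\bt$. With integral remainders in Taylor's formula, these terms are $t^2$ times weighted averages, over $|\vartheta|\le\frac12$, of products $h_1(s_0+\vartheta t)h_2(s_0)$. Here $h_1$ is continuous and $h_2$ is Lipschitz. Shifting the variable gives
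\[
\int_{I_t}h_1(s_0+\vartheta t)h_2(s_0)\,ds_0=\int_0^Lh_1h_2\,ds+O(|t|).
\]
Thus $\Theta_2(t,0)+\Theta_2(-t,0)=\ell(\m,\tm)+O(t)$, and \eqref{eq:log} completes the proof.
\end{proof}

We need one more formula for $\mathsf N$. Pair $\zeta=r_\zeta+(I+q\Pi_+)u_\zeta$ with $g_\xi$, which \eqref{eq:decay} allows. This gives $\int_Z\zeta\cdot g_\xi=\la g_\xi,r_\zeta\ra+\la r_\xi,u_\zeta\ra$. The first term is symmetric in $(\xi,\zeta)$. By \eqref{eq:r}, the second equals $q\int_0^\infty\tau\la K_0(\tau)u_\xi,u_\zeta\ra d\tau$. Symmetrizing with \eqref{eq:K0}, we obtain
\begin{equation}\label{eq:N}
\zeta\cdot\mathsf N\xi=\la g_\xi,r_\zeta\ra+\frac q2\la K_{\rm e}u_\xi,u_\zeta\ra .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $\E$ and $\tE$ have norm at most one, and let $r=a_\rho-S_\rho u$ with $u=u_{\xi(s)}$. Symmetry of $S_\rho$ gives
\begin{equation}\label{eq:stat}
Q_\rho(\E,\tE)=\la u,\tilde a_\rho\ra+\la a_\rho,\tilde u\ra-\la S_\rho u,\tilde u\ra+\la S_\rho^{-1}r,\tilde r\ra .
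\end{equation}

\emph{The last term.} Let $\|h\|_*^2$ be the supremum of $\rho^{-1}\int_I\|h\|_H^2\,ds$ over intervals $I\subset(0,L)$ of length $\rho$. Then $\|h\|_\Hc\le C\|h\|_*$. In the corresponding operator norm,
\[
S_\rho=I+q\Pi^{(\rho)}+O(\rho).
\]
For the near part this is Lemma~\ref{lem:window}. The far kernels differ by $O(\rho^2t^{-2})$ on $|t|>\rho$, which has integral $O(\rho)$. By \eqref{eq:K0}, the commutator of $\Pi^{(\rho)}$ with a Lipschitz function of $s$ is also $O(\rho)$. Put
\[
r^e(s)=r_{\xi(0)}(s/\rho)+\Sigma\,r_{\Sigma\xi(L)}((L-s)/\rho),
\]
and define $g^e$ in the same way from the profiles $g_\xi$. By \eqref{eq:cell} and \eqref{eq:r}, $r$ is given up to $O(\rho)$ by this expression with $\xi(s)$ in place of $\xi(0)$ and $\xi(L)$. Using \eqref{eq:decay} we conclude that
\[
\|r-r^e\|_*+\|S_\rho g^e-r^e\|_*\le C\rho,\qquad|\la g^e,h\ra|\le C\rho\|h\|_* .
\]
With $d=r-S_\rho g^e$ it follows that
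\begin{align*}
\la S_\rho^{-1}r,\tilde r\ra&=\la g^e,\tilde r\ra+\la d,\tilde g^e\ra+\la S_\rho^{-1}d,\tilde d\ra=\la g^e,\tilde r^e\ra+O(\rho^2)\\
&=\rho\la g_{\xi(0)},r_{\tilde\xi(0)}\ra+\rho\la g_{\Sigma\xi(L)},r_{\Sigma\tilde\xi(L)}\ra+O(\rho^2).
\end{align*}

\emph{The other terms.} Insert Lemma~\ref{lem:form} and
\begin{align*}
a_\rho&=\xi+\rho\bigl(V^\top D\E(\bp)V\uy+(\Omega\uy\cdot\xi)e_1\bigr)+O(\rho^2),\\
C_\rho&=I+\rho\bigl((\kappa\cdot y)I+(\Omega\uy)e_1^\top+e_1(\Omega\uy)^\top\bigr)+O(\rho^2)
\end{align*}
into \eqref{eq:stat}. By \eqref{eq:cell} the term of order one is $\la u,\tilde\xi\ra=Q_{0,0}$. The logarithmic term is $q\rho^2\log\rho\ \ell(\m,\tm)$.

At order $\rho$, the terms with $K_{\rm e}$ combine with $\la S_\rho^{-1}r,\tilde r\ra$ to the end terms of $Q_{1,0}$, by \eqref{eq:N}. The terms with $\Omega\uy$ give
\[
\tilde\xi_\parallel\,\Omega\uy\cdot(\xi-u)=-\beta\,\tilde\xi_\parallel\,Jy\cdot\nabla w
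\]
and its counterpart with $\E$ and $\tE$ exchanged. Finally, Lemma~\ref{lem:moments} and \eqref{eq:cell} give
\[
q\la K_{\rm o}u_\xi,u_\zeta\ra=\int_B(\zeta_\parallel w_\xi-\xi_\parallel w_\zeta)\,dy,\qquad q\la(\Pi_s^1)^\circ u,\tilde u\ra=\frac1q\int_{\R^2}(\kappa\cdot y)\nabla w\cdot\nabla\tilde w\,dy .
\]
Together with the terms containing $D\E$, $D\tE$ and $(\kappa\cdot y)I$, these are the remaining terms of $Q_{1,0}$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
\begin{lemma}\label{lem:rellich}
Let a vector distribution $\bm j$ supported on $\Gamma$ annihilate all electric plane waves with wave number $k$. Then it annihilates $G_k(\cdot-z)\bm A$ for all $z\notin\Gamma$ and $\bm A\in\C^3$. If, away from the ends, $\bm j$ is a continuous line density $\m$, then $\m=0$.
\end{lemma}
\begin{proof}
The far field of $G_k*\bm j$ vanishes. By Rellich's lemma and analyticity, $G_k*\bm j=0$ in the connected set $\R^3\setminus\Gamma$. This is the first claim. Taking the curl gives $\curl(\Phi_k*\bm j)=0$ there. For $0<s<L$ and unit vectors $\nu\perp\bt(s)$,
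\[
\delta\,\curl(\Phi_k*\bm j)(\bp(s)+\delta\nu)\to\frac{\m(s)\times\nu}{2\pi}\qquad\text{as }\delta\to0 .
\]
Hence $\m(s)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $Q_{0,0}$ the claim follows from Lemma~\ref{lem:rellich}, because $\M$ is invertible.

\emph{The entry $\mathsf N_{11}$ is nonzero.} Let $h(x)=-\nabla\int_B\Phi_0(x-\uy')\,dy'$. This is a nonzero real gradient field in $L^2(\R^3)$. We have $u_{e_1}=e_1$, and \eqref{eq:r} gives $r_{e_1}=-qh$ on $Z$. Since $\int_0^\infty\tau\partial_\tau^2\Phi_0(\tau,y)\,d\tau=\Phi_0(0,y)$,
\[
\tfrac12\la K_{\rm e}e_1,e_1\ra=-\int_B\int_B\Phi_0(0,y-y')\,dy'dy=-\|h\|^2_{L^2(\R^3)} .
\]
Let $T=1_Z\Pi$ on $L^2(\R^3,\C^3)$. By \eqref{eq:N} and \eqref{eq:spec},
\[
\mathsf N_{11}=-q\|h\|^2+q^2\bigl((I+qTT^*)^{-1}Th,Th\bigr)=-q\bigl((I+qT^*T)^{-1}h,h\bigr)\ne0 .
\]

\emph{The forms $Q_{1,0}$ and $Q_{2,1}$.} In each argument, their explicit formulas are distributions supported on $\Gamma$. Suppose one of them vanishes on all pairs of plane waves. Applying Lemma~\ref{lem:rellich} in each argument shows that it also vanishes for
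\[
\E=\tE=-2\pi\delta^3G_k(\cdot-z)\bt(0),\qquad z=\bp(0)-\delta\bt(0),
\]
with small $\delta>0$. Here $|\bp(s)-z|\ge c(s+\delta)$, so $|D^i\E(\bp(s))|\le C\delta^3(s+\delta)^{-3-i}$. Put $s=\delta x$ and $f(x)=(1+x)^{-3}$. As $\delta\to0$, the rescaled field tends to that of a static dipole, evaluated on its axis:
\[
\delta^i\partial_s^i\xi\to f^{(i)}(x)e_1\quad(i\le2),\qquad \delta V^\top D\E(\bp)V\to f'(x)\diag(1,-\tfrac12,-\tfrac12).
\]
In particular $u\to fe_1$, while $w$, $\nabla w$ and $\delta\dot w$ tend to zero. Thus $\delta\,b(\E,\E)\to0$ for each $x$, and this quantity is bounded by $C(1+x)^{-6}$. The curvature integrals are $O(\delta)$. Dominated convergence gives
\[
Q_{1,0}(\E,\E)\to\mathsf N_{11},\qquad\delta\,Q_{2,1}(\E,\E)\to-\frac{q|B|^2}{2\pi}\int_0^\infty ff''\,dx=-\frac{6q|B|^2}{7\pi}.
\]
Both limits are nonzero, which is a contradiction.

\emph{The forms $Q_{2l,l}$.} Let $V\in C^\infty$. With $u_{j,l}$ from \eqref{eq:weak} put $\m_l=V\int_Bu_{2l,l}\,dy$. The expansion of $\tilde a_\rho$ has no logarithms, so $Q_{2l,l}(\E,\tE)=\la\m_l,\tE\circ\bp\ra$.

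Take $v=fu_\zeta$ with $f\in C_c^\infty(0,L)$ and $\zeta\in\C^3$. Lemmas~\ref{lem:expand} and~\ref{lem:conv}, for a constant profile, show that for every $n$
\[
S_\rho v=\sum_{i\ge0}\rho^i(v_i+v_i'\log\rho)+O(\rho^n),
\]
with a finite sum and $C^n$ coefficients. Lemma~\ref{lem:form} and \eqref{eq:cell} identify
\[
v_0=f\zeta,\qquad v_0'=v_1'=0,\qquad v_2'=-qV^\top\Lc(f\M V\zeta).
\]
Compare the coefficients of $\rho^{2l}\log^l\rho$ in $\la u_\rho,S_\rho v\ra=\la a_\rho,v\ra$. For $l\ge1$ this gives $\la u_{2l,l},v_0\ra+\la u_{2l-2,l-1},v_2'\ra=0$. For $l=0$ it gives $\m_0=\M\E(\bp)$ in $(0,L)$. Since $\Lc$ and $\M$ are formally symmetric,
\[
\m_l=(q\M\Lc)^l\,\M\E(\bp)\qquad\text{in }(0,L).
\]
If $Q_{2l,l}$ vanished on all pairs of plane waves, Lemma~\ref{lem:rellich} would give $\m_l=0$ in $(0,L)$ for every plane wave $\E$. This is an ordinary differential system for $\E\circ\bp$ with invertible leading coefficient. The restrictions of plane waves to $\Gamma$ would then span a finite-dimensional space. Some nonzero smooth line density would annihilate them all, contradicting Lemma~\ref{lem:rellich}.
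\end{proof}

\section*{Conclusions}
After division by $\rho^2$, the far field of a thin nanowire with smooth spine and twist has an asymptotic power series in $\rho$ and $\rho^2\log\rho$. The line dipole formula is its constant term, and the ends of the wire prevent its relative error from being smaller than order $\rho$. Solving the end problem \eqref{eq:end}, which does not depend on the spine curve, reduces this error to $O(\rho^2)$. We have not addressed the case where $\varepsilon_r$ approaches the negative real axis as $\rho\to0$.

\appendix
\section{Expansions of moments and convolutions}
The first lemma is an elementary case of the singular asymptotics in \cite{BS}. The function $g$ may take values in any Banach space, and $g\varphi$ may stand for any bounded bilinear product.

\begin{lemma}\label{lem:mom}
Let $g$ have the expansion $\sum g_{\alpha c}\mu_{\alpha c}$, and let $\varphi\in C^n[0,a]$. As $\Lambda\to\infty$,
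\[
\int_0^ag(\Lambda x)\varphi(x)\,dx=\sum_{m<n}c_m\varphi^{(m)}(0)\Lambda^{-m-1}+\sum_{\alpha\ge-n}\sum_cg_{\alpha c}\Lambda^\alpha P_{\alpha c}(\log\Lambda)+O\bigl(\Lambda^{-n-1/2}\|\varphi\|_{C^n}\bigr).
\]
The $c_m$ depend only on $g$, and $c_0=\int_0^\infty g$ if $g$ is integrable. The coefficients of the polynomial $P_{\alpha c}$ are bounded linear functions of $\varphi\in C^n$. Its degree is at most $c$, except that for $\alpha<0$ it has the additional term
\[
\frac{\varphi^{(-\alpha-1)}(0)}{(-\alpha-1)!}\ \frac{\log^{c+1}\Lambda}{c+1}.
\]
In particular, for $g\in\G_j$ only monomials $\Lambda^\alpha\log^c\Lambda$ with $\alpha\le0$ and $\alpha+2c\le j$ occur.
\end{lemma}
\begin{proof}
Write $\varphi$ as its Taylor polynomial of degree $n-1$ plus $\varphi_n=O(x^n)$. Write $g$ as its monomials with $\alpha\ge-n$ plus a remainder $g_n$.

The moments of $g_n$ of order less than $n$ converge and contribute to the first sum. Their tails are $O(\Lambda^{-n-1/2})$ after scaling, and so is the contribution of $g_n\varphi_n$.

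The integral of $(\Lambda x)^\alpha\log^c(\Lambda x)\varphi_n(x)$ over $(0,a)$ converges. It is $\Lambda^\alpha$ times a polynomial of degree at most $c$ in $\log\Lambda$, and the part over $(0,1/\Lambda)$ is $O(\Lambda^{-n-1})$. Finally,
\[
\int_0^a\mu_{\alpha c}(\Lambda x)x^m\,dx=\Lambda^{-m-1}\int_1^{a\Lambda}\sigma^{\alpha+m}\log^c\sigma\,d\sigma .
\]
This has the stated form, and the power of the logarithm increases only if $\alpha+m=-1$.
\end{proof}

Let $\K=\mathcal N+K*\in\mathfrak K_i$, and extend $g\in\G_j$ by zero to $\R$. For fixed $\sigma$, the integral $\int^{\Lambda'}K(\sigma-\sigma')g(\sigma')\,d\sigma'$ has an expansion in powers of $\Lambda'$ and $\log\Lambda'$ as $\Lambda'\to\infty$. Its constant term is the \emph{finite part}, written f.p. We use it to define $\K g$ on $[0,\infty)$.

\begin{lemma}\label{lem:conv}
\begin{enumerate}
\item[(a)] For $\theta<1$, uniformly in $0\le\sigma\le\theta\Lambda$ as $\Lambda\to\infty$,
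\[
\mathrm{f.p.}\!\int_\Lambda^\infty K(\sigma-\sigma')g(\sigma')\,d\sigma'\sim\sum h_{\alpha c}(\sigma/\Lambda)\,\mu_{\alpha c}(\Lambda),
\]
with exponents $\le i-2$ and weights $\le i+j$. Each $h_{\alpha c}$ is smooth on $[0,1)$ and takes values in a finite-dimensional subspace of $H$.
\item[(b)] $\K g$ has an expansion with exponents $\le\max(0,i-2)$ and weights $\le i+j$. If $g$ is constant on $[0,\infty)$, only $c\le1$ occurs in (a) and (b).
\item[(c)] Let $i=0$ and $g=\mu_{\alpha c}h$. The contribution of $\sigma'<\sigma/2$ to $\K g(\sigma)$ has exponents $\le-2$. The rest is $\mu_{\alpha c}\K^\circ h$ plus terms with exponents $<\alpha$. Both parts have weights $\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Wherever $K$ or $g$ has a large argument, we replace it by a long partial sum of its expansion. The error is an arbitrarily high negative power of the large variable, because the other factor grows at most polynomially. Below, $|\tau|^\gamma$ with $\gamma\le i-3$ is a monomial of $K$, and $\mu=\mu_{\alpha c}$ is a monomial of $g$. Thus $\alpha\le0$ and $\alpha+2c\le j$.

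(a) Expand $(\sigma'-\sigma)^\gamma$ in its binomial series in $\sigma/\sigma'$ and integrate termwise. The result is $\Lambda^{\gamma+\alpha+1}$ times a polynomial in $\log\Lambda$, whose coefficients are analytic in $\sigma/\Lambda\in[0,1)$. Its degree is at most $c+1$, and at most $c$ if $\gamma+\alpha+1<0$. In both cases the weight is at most $\gamma+\alpha+2c+3\le i+j$.

(b) The operator $\mathcal N$ preserves rapid decay. Being a convolution with compact support, it acts on polynomials as $\sum_m\mathcal N_m\partial_\sigma^m$, with bounded operators $\mathcal N_m$ on $H$ and $\mathcal N_0=\mathcal N^\circ$. Taylor's formula on windows gives $\mathcal N(\mu h)\sim\sum_m\mu^{(m)}\mathcal N_mh$. These terms have weights $\le j$. We split $K*g$ into three ranges.

For $\sigma'<\sigma/2$ we obtain $\sigma^{\gamma+1}\int_0^{1/2}(1-x)^\gamma g(\sigma x)\,dx$. By the last statement of Lemma~\ref{lem:mom}, its exponents are at most $\gamma+1\le i-2$, and its weights are at most $\gamma+j+3\le i+j$.

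For $\sigma'>3\sigma/2$ we apply (a) with $\Lambda=3\sigma/2$. The exponent is $\gamma+\alpha+1$.

For $|\sigma-\sigma'|<\sigma/2$ we obtain $\sigma\int_0^{1/2}K(\pm\sigma x)\,\mu(\sigma(1\mp x))\,dx$. The second factor is $\sigma^\alpha$ times a polynomial of degree $c$ in $\log\sigma$, with coefficients smooth in $x$. Its $m$-th derivative in $x$ at $0$ is $(\mp\sigma)^m\mu^{(m)}(\sigma)$. Lemma~\ref{lem:mom}, with $K(\pm\,\cdot)$ in the role of $g$, therefore gives constant multiples of
\[
\mu^{(m)}(\sigma)\quad(m\ge0),\qquad\sigma^{\gamma+\alpha+1}\log^{c'}\sigma\quad(c'\le c),\qquad\mu^{(-\gamma-1)}(\sigma)\log\sigma\quad(\gamma<0).
\]
The first kind has weight at most $j$. The other two have weight at most $j+\gamma+3\le i+j$ and exponent $\gamma+\alpha+1\le i-2$. In no range does the power of the logarithm increase by more than one.

(c) For $i=0$ we have $\gamma+\alpha+1\le\alpha-2$. So, outside the range $\sigma'<\sigma/2$, the exponent $\alpha$ comes only from the terms $\mu^{(m)}$ with $m=0$. Their sum is $\mu\,(\mathcal N^\circ+\int K)h=\mu\,\K^\circ h$.
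\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AC} G.~S. Alberti and Y. Capdeboscq. \emph{Lectures on Elliptic Methods for Hybrid Inverse Problems}. Soc. Math. France, 2018.
\bibitem{AGK} T. Arens, R. Griesmaier, and M. Kn\"oller. Maximizing the electromagnetic chirality of thin dielectric tubes. \emph{SIAM J. Appl. Math.}, 81:1979--2006, 2021.
\bibitem{BG} R. Barshinger and J. Geer. The electrostatic field about a slender dielectric body. \emph{SIAM J. Appl. Math.}, 47:605--623, 1987.
\bibitem{BCGF} E. Beretta, Y. Capdeboscq, F. de Gournay, and E. Francini. Thin cylindrical conductivity inclusions in a three-dimensional domain: a polarization tensor and unique determination from boundary data. \emph{Inverse Problems}, 25:065004, 2009.
\bibitem{BS} J. Br\"uning and R. Seeley. Regular singular asymptotics. \emph{Adv. Math.}, 58:133--148, 1985.
\bibitem{CGK} Y. Capdeboscq, R. Griesmaier, and M. Kn\"oller. An asymptotic representation formula for scattering by thin tubular structures and an application in inverse scattering. \emph{Multiscale Model. Simul.}, 19:846--885, 2021.
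\bibitem{CV} Y. Capdeboscq and M.~S. Vogelius. A general representation formula for boundary voltage perturbations caused by internal conductivity inhomogeneities of low volume fraction. \emph{M2AN Math. Model. Numer. Anal.}, 37:159--173, 2003.
\bibitem{CT} J.~M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.
\bibitem{DLZ} Y. Deng, H. Liu, and G.-H. Zheng. Mathematical analysis of plasmon resonances for curved nanorods. arXiv:2007.11181.
\bibitem{Fed} M.~V. Fedoryuk. Asymptotics of the solution of the Dirichlet problem for the Laplace and Helmholtz equations in the exterior of a slender cylinder. \emph{Math. USSR-Izv.}, 18:145--161, 1982.
\bibitem{FGKR} I. Fernandez-Corbaton, R. Griesmaier, M. Kn\"oller, and C. Rockstuhl. Maximizing the electromagnetic chirality of thin metallic nanowires at optical frequencies. arXiv:2208.01391.
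\bibitem{FP} M.~J. Friedman and J.~E. Pasciak. Spectral properties for the magnetization integral operator. \emph{Math. Comp.}, 43:447--453, 1984.
\bibitem{Gri} R. Griesmaier. A general perturbation formula for electromagnetic fields in presence of low volume scatterers. \emph{ESAIM Math. Model. Numer. Anal.}, 45:1193--1218, 2011.
\bibitem{HK} R.~A. Handelsman and J.~B. Keller. The electrostatic field around a slender conducting body of revolution. \emph{SIAM J. Appl. Math.}, 15:824--842, 1967.
\bibitem{LS} H. Levine and J. Schwinger. On the theory of diffraction by an aperture in an infinite plane screen.~I. \emph{Phys. Rev.}, 74:958--974, 1948.
\bibitem{MNP} V.~G. Maz'ya, S.~A. Nazarov, and B.~A. Plamenevskii. Asymptotics of solutions of the Dirichlet problem in a domain with a truncated thin tube. \emph{Math. USSR-Sb.}, 44:167--194, 1983.
\bibitem{PS} G. Peng and O. Schnitzer. Universal square-root-log scaling for slender-body end effects. arXiv:2605.24653.
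\bibitem{Sel} A. Sellier. A slender dielectric body embedded in an arbitrary external potential. \emph{IMA J. Appl. Math.}, 66, 2001.
\end{thebibliography}}

\end{document}
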